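\documentclass[pre,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ab}{{\alpha\beta}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}

\begin{document}

\title{A criterion for the Kolmogorov property and phase diffusion in infinite sparse rotator networks, and its application to balanced excitatory and inhibitory units}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The self-consistent theory of asynchronous rotator networks replaces the recurrent input by Gaussian noise and predicts continuous spectra and diffusing phases. In a sparse network, however, a unit has finitely many inputs, and every finite part of its tree of ancestors, taken by itself, moves quasiperiodically. We study the deterministic dynamics in the limit of infinitely many units at finite in-degree. We assume uniform initial phases, bounded weights, trigonometric coupling functions with a nonzero first harmonic, and intrinsic frequencies with a bounded, continuous, positive density. Under an explicit sufficient condition, which balanced networks satisfy at all large enough in-degrees, every unit with infinitely many ancestors produces entropy. If, in addition, the in-degrees are fixed and the weight distributions have no atoms, almost every network is a Kolmogorov flow. Every unit then has a purely absolutely continuous power spectrum, and its rescaled phase converges in finite-dimensional distributions to a nondegenerate Brownian motion. For balanced networks with fixed or Poisson in-degrees, atoms now being allowed, we also prove that the equations of Ranft and Lindner become exact uniformly over all time lags as the in-degree grows: the spectra converge in total variation, and the phase diffusion constants converge as well.
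\end{abstract}

\maketitle

\section{Introduction}

Coupled oscillators are best known for locking to one another \cite{Kur84}. With disordered couplings they often settle instead in an \emph{asynchronous state}. Each unit then appears to be shaken by noise, although the equations of motion contain none. This paper asks whether that appearance persists at arbitrarily long times.

The question arises in particular for models of the cortex, in which a neuron receives a large but finite number of excitatory and inhibitory inputs from a much larger network \cite{VanSom96,Bru00}. Seen from one unit, such a network is a tree. For phase rotators, a finite tree generates no noise at all. Integrating it layer by layer shows that it is quasiperiodic for almost all (namely, Diophantine) frequencies. Its spectra consist of sharp lines, and its phases stay within a bounded distance of uniform rotation. Line widths and diffusion constants must therefore be produced by the infinitely many layers together. Three lines of earlier work bear on this problem.

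First, there is the Gaussian self-consistent theory, which goes back to Sompolinsky, Crisanti and Sommers \cite{SomCri88}. For rotators, van Meegen and Lindner \cite{VanLin18} reduced it to one differential equation. Ranft and Lindner added external noise \cite{RanLin22a} and, in the paper that is our starting point, several populations \cite{RanLin22b}; see also \cite{KatRan24}. The theory agrees well with simulations. Its justification is the central limit theorem for many inputs, which controls a fixed time window. It does not tell us whether, at a given finite in-degree, a smooth spectral peak dissolves into sharp lines under closer inspection.

Second, one can keep the in-degree finite. Chaotic phase diffusion has been observed in simulations of sparse directed oscillator networks \cite{TonMas10}. Dynamics on sparse graphs is known to converge, on finite time intervals, to dynamics on trees \cite{OliRei18,LacRam23}, and the resulting self-consistency equations can be solved numerically \cite{Met25}. These results identify the limiting process but leave its spectral type open.

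Third, ergodic theory has a precise notion of a deterministic motion that is as unpredictable as noise. A flow has the \emph{Kolmogorov property} if every nontrivial observation with finitely many outcomes has a positive entropy rate. For infinite systems, strong ergodic properties of this kind are known for explicitly solvable dynamics, such as ideal gases and harmonic crystals \cite{VolSin71,LanLeb75}, and for lattices of units that are already chaotic in isolation \cite{BunSin88}. Rotator networks belong to neither class. The problem of their spectral type is a nonlinear, many-body relative of the problem of extended states on the Bethe lattice \cite{Kle98}.

Here we treat the infinite tree with random intrinsic frequencies, under assumptions (A1)--(A4) below. We give an explicit condition, Eq.~\eqref{eq:C}, under which the network produces entropy. For fixed in-degrees and weight distributions without atoms, the same condition yields the Kolmogorov property, absolutely continuous spectra and Brownian phase diffusion (Theorem~\ref{thm:K}). Balanced networks satisfy the condition once their in-degree is large, and we show that their spectra and diffusion constants then approach those of Ref.~\cite{RanLin22b} (Theorem~\ref{thm:G}). We know of no earlier proof of such infinite-time properties for noiseless rotator networks of finite in-degree.

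The main idea is to inject an auxiliary noise far upstream and to follow the front at which predictability is lost. This front stays sharp, by a telescoping argument modeled on that of Dekking and Host for branching random walks \cite{DekHos91}. Sharpness gives an entropy bound that survives the removal of the noise. To pass from entropy to diffusion we adapt the theorem of Peligrad and Wu on Fourier transforms of stationary processes \cite{PelWu10}.

Section~\ref{sec:general} introduces the model and develops the argument up to Theorem~\ref{thm:K}. Section~\ref{sec:EI} treats balanced networks and compares them with the Gaussian theory. Section~\ref{sec:out} lists what remains open.

\section{General theory for sparse networks of multiple populations}
\label{sec:general}

\subsection{The model and its diffusion constants}

We consider finitely many populations $\alpha,\beta,\dots$ and the limit of infinitely many units at finite in-degree. The units that influence a given unit $o$, its \emph{ancestors}, then form a random tree with root $o$. We write $n\to m$ if $n$ is an input of $m$, and we label a connection by its source. The dynamics is
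\begin{equation}
\label{eq:model}
\dot\theta_m=\Omega_m+\sum_{n\to m}K_nF_n(\theta_n).
\end{equation}
Throughout the paper the network is built from the following independent choices.
\begin{enumerate}
\item[(A1)] For each $\beta$, a unit of population $\alpha$ has exactly $d_\ab>0$ inputs from population $\beta$ (fixed in-degrees), or a Poisson number with mean $d_\ab>0$ (the Erd\H{o}s--R\'enyi limit).
\item[(A2)] The weight $K_n$ of such an input is a copy of a bounded, almost surely nonzero variable $K^\ab$.
\item[(A3)] Its coupling function $F_n$ is a real trigonometric polynomial $F_\ab(\theta)=\sum_lA^\ab_le^{il\theta}=A^\ab_0+f_\ab(\theta)$ with $A_1^\ab\ne0$. We also write $A_{n,l}$ and $f_n$.
\item[(A4)] The frequency $\Omega_m$ has a bounded, continuous, positive density $q_\alpha$, for instance a Gaussian.
\end{enumerate}
The initial phases are independent and uniform. We denote the average over networks by $\E$. Angular brackets, and the $L^2$ norm $\|\cdot\|$, refer to the remaining randomness in a \emph{fixed} network.

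Let $\mathcal T_k$ be the set of units at depth $k$. Suppose that two sets of trajectories solve Eq.~\eqref{eq:model} at depths less than $k$ with the same initial phases, and are arbitrary at depth $k$. Iterating the integral equation gives
\begin{equation}
\label{eq:loc}
|\theta_o(t)-\tilde\theta_o(t)|\le\pi\,|\mathcal T_k|\,(c_0|t|)^k/k!,
\end{equation}
where $c_0$ bounds all $|K_nF_n'|$. Almost surely $|\mathcal T_k|$ grows at most exponentially. Hence Eq.~\eqref{eq:model} defines a unique flow, which is the limit of the flows on finite trees. These are triangular and preserve the uniform measure, so the limit preserves it too.

We write $X_m$ for the flow of unit $m$ together with its ancestors, $U_t$ for the time evolution of observables, and $x_m=e^{i\theta_m}$ for the pointer. The spectral measure of an observable $\chi$ is the measure with Fourier transform $\lr{\bar\chi\,U_t\chi}$. That of $x_m$ is the \emph{power spectrum} of the unit. We have
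\begin{equation}
\label{eq:y}
\theta_m(t)=\theta_m(0)+\Omega_mt+y_m(t),\qquad y_m(t)=\mu_mt+\sum_{n\to m}K_nY_n(t),
\end{equation}
where $\mu_m=\sum_{n\to m}K_nA_{n,0}$ is the static input and
\begin{equation}
Y_n(t)=\int_0^tf_n(\theta_n(s))\,ds=\sum_{l\ne0}A_{n,l}Z_{n,l}(t),\qquad Z_{n,l}(t)=\int_0^te^{il\theta_n(s)}ds .
\end{equation}
The effective frequency is $\omega_m=\Omega_m+\mu_m$. We will often use that $y_m$ depends neither on $\theta_m(0)$ nor on $\Omega_m$. In particular, the rotations $\theta_m\mapsto\theta_m+\phi$ commute with the flow $X_m$.

Define probability measures by $\lr{e^{ily_m(t)}}=\int e^{i\nu t}\rho_{m,l}(d\nu)$, and let $s_{m,l}$ be the density of the absolutely continuous part of $\rho_{m,l}$. The power spectrum is a translate of $\rho_{m,1}$. The $Y_n$ in Eq.~\eqref{eq:y} are independent and centered, and different harmonics are orthogonal. By the Fej\'er--Lebesgue theorem, $\|Z_{n,l}(t)\|^2/t\to2\pi s_{n,l}(-l\Omega_n)$ for almost every $\Omega_n$. Thus, in almost every network,
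\begin{equation}
\label{eq:D}
D_m:=\lim_{t\to\infty}\frac{\|\theta_m(t)-\theta_m(0)-\omega_mt\|^2}{2t}
=\pi\sum_{n\to m}K_n^2\sum_{l\ne0}|A_{n,l}|^2s_{n,l}(-l\Omega_n)<\infty .
\end{equation}
A unit can therefore diffuse only if its inputs have some absolutely continuous spectrum.

Our criterion involves the quantities
\begin{gather*}
g_\ab=d_\ab\,\E(K^\ab)^2,\qquad g_*=\min_{\alpha,\beta}g_\ab|A_1^\ab|^2,\qquad
\kappa=\max_{\alpha,\beta}\|K^\ab\|_\infty\|f_\ab\|_\infty,\\
J^2=\max_\alpha\E\lr{\dot y_m^2}\quad(m\text{ in population }\alpha),\qquad
q_*(R)=\min_\alpha\min_{|\Omega|\le R}q_\alpha(\Omega),
\end{gather*}
and reads
\begin{equation}
\label{eq:C}
g_*\,q_*(3J+7\kappa)\ \ge\ \tfrac32\,\kappa .
\end{equation}
All of these are equal-time averages over independent phases or parameters of the model. In a balanced network with $d$ inputs per unit, $g_*$ and $J$ are of order one while $\kappa$ is of order $d^{-1/2}$. As a numerical illustration, take one population with $F=\sin$, weights $\pm j$, and centered Gaussian frequencies of standard deviation $\tilde\sigma$. Then Eq.~\eqref{eq:C} holds if $(3\sqrt{d/2}+7)j\le\tilde\sigma\le dj/25$, a range that is nonempty for $d\ge3200$. We have not optimized the constants.

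We use the following facts about measure-preserving flows $T_t$ on standard probability spaces \cite{Rok67,Gla03}. The \emph{Pinsker algebra} $\Pi$ is generated by the finite partitions of zero entropy rate under $T_t$. It is the same for all $t\neq0$, and it is the largest factor of zero entropy.
\begin{enumerate}
\item[(E1)] Every automorphism that commutes with the flow preserves $\Pi$. A function on a factor is Pinsker-measurable for the factor if and only if it is so for the whole flow.
\item[(E2)] The Pinsker algebra of a product is the product of the Pinsker algebras.
\item[(E3)] (Rokhlin--Sinai) There is an increasing sequence of $\sigma$-algebras $\mathcal E_j=T_1^{-j}\mathcal E_0$, $j\in\mathbb Z$, that generates everything and has intersection $\Pi$. Consequently, observables orthogonal to $L^2(\Pi)$ have absolutely continuous spectral measures.
\end{enumerate}
The Kolmogorov property means that $\Pi$ is trivial; it implies mixing of all orders. We write $\Pi_m$ for the Pinsker algebra of $X_m$. Conditional averages given $\Pi_m$ are iterated limits of conditional averages given finitely many coarse-grained observations, so they depend measurably on the network.

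\subsection{The front of unpredictability}

Cut the tree at depth $k$ and let each unit $n\in\mathcal T_k$ obey $\dot\theta_n=\Omega_n+J\varsigma_n(t)$. Here the $\varsigma_n=\pm1$ are independent telegraph signals that flip at rate one. Phases and signals form a Markov process for which the uniform product measure is invariant. We call its two-sided stationary version the \emph{auxiliary network} of depth $k$, and denote its history up to time $t$ by $\F_t$.

For a root in population $\alpha$ and $t\ge0$, we measure unpredictability by
\begin{equation}
u^\alpha_{k,l}(t)=1-\E\big\|\lr{e^{il\theta_o(t)}|\F_0}\big\|^2
=\tfrac12\,\E\big\|e^{il\theta_o(t)}-e^{il\theta_o'(t)}\big\|^2 .
\end{equation}
The prime marks a second copy, conditionally independent of the first given $\F_0$. This function is continuous and vanishes at $t=0$. It is nondecreasing by stationarity, and the second expression shows that $u^\alpha_{k,l}\le l^2u^\alpha_{k,1}$. Moreover, $u^\alpha_{0,1}(t)\to1$, because the conditional average of $\exp(iJ\int_0^t\varsigma)$ evolves by a $2\times2$ matrix with eigenvalues $-1\pm\sqrt{1-J^2}$.

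For $0<\delta\le1/2$ and $w>0$, put
\begin{equation}
\label{eq:eta}
R=\frac{2J}{\sqrt\delta}+\frac{16}{\pi w\delta},\qquad
\eta=\exp\Big[-\frac2\pi\,g_*\,q_*(R)\,w\delta\Big].
\end{equation}
The first lemma says that one layer amplifies unpredictability within a delay that is independent of $k$.

\begin{lemma}
\label{lem:amp}
If $u^\beta_{k,1}(t)\ge\delta$ for some $\beta$, then $u^\alpha_{k+1,l}(t+w)\ge1-\eta$ for all $\alpha$ and all $1\le|l|\le\pi/(2\kappa w)$.
\end{lemma}

\begin{proof}
The inputs $n$ of the root carry independent auxiliary networks of depth $k$. Put $W_n(s)=e^{ilK_n[Y_n(s)-Y_n'(s)]}$ and
\[
a_n(s)=\lr{W_n(s)}=\big\|\lr{e^{ilK_nY_n(s)}|\F_0}\big\|^2\in[0,1].
\]
Then $1-u^\alpha_{k+1,l}(s)=\E\prod_{n\to o}a_n(s)$. Conditioning first on $\F_r$ shows that $a_n(s+r)\le a_n(s)$ for $r\ge0$. Since $\|W_n(s)-1\|^2=2[1-a_n(s)]$, the triangle inequality gives
\[
\|W_n(t+w)-W_n(t)\|^2\le8\,[1-a_n(t+w)].
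\]
Between $t$ and $t+w$ the argument of $W_n$ changes by at most $2|l|\kappa w\le\pi$. We may therefore use $|e^{i\Delta}-1|\ge2|\Delta|/\pi$. We then average over the common initial phase $\theta_n(0)$ and keep only the harmonics $\pm1$ of $f_n$. This yields
\begin{equation}
\label{eq:a}
1-a_n(t+w)\ge\frac{K_n^2|A_{n,1}|^2}{\pi^2}\,\|G(\Omega_n)-G'(\Omega_n)\|^2,\qquad
G(\Omega)=\int_t^{t+w}e^{i\Omega s+iy_n(s)}ds,
\end{equation}
where $G'$ is formed with $y_n'$.

Let $n$ belong to population $\beta$. The functions $G$ and $G'$ do not depend on $\Omega_n$ or $K_n$. Plancherel's theorem gives
\[
\int_\R\E\|G(\Omega)-G'(\Omega)\|^2d\Omega=4\pi\int_t^{t+w}u^\beta_{k,1}(s)\,ds\ge4\pi w\delta .
\]
To control large $|\Omega|$, note that $\|G-G'\|^2\le2\|G\|^2$ by conditional independence. Furthermore, $\E\|G(\Omega)\|^2/(2\pi w)$ is the density at $-\Omega$ of a sum $\nu_1+\nu_2$ of independent variables. The first has law $\E\rho_{n,1}$, computed in the auxiliary network, so its second moment is at most $J^2$. The second has the Fej\'er density $2\sin^2(\nu w/2)/(\pi w\nu^2)$. Each of the events $|\nu_1|>2J/\sqrt\delta$ and $|\nu_2|>16/(\pi w\delta)$ thus has probability at most $\delta/4$.

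The region $|\Omega|>R$ therefore contributes at most $2\pi w\delta$ to the integral, and $|\Omega|\le R$ contributes at least $2\pi w\delta$. Averaging Eq.~\eqref{eq:a} over $\Omega_n$ and $K_n$, we obtain
\[
d_\ab\,\E[1-a_n(t+w)]\ge\frac2\pi\,g_*\,q_*(R)\,w\delta .
\]
For both fixed and Poisson in-degrees, $\E\prod_na_n\le\exp(-d_\ab\E[1-a_n])$, which proves the claim.
\end{proof}

We do not know when the front reaches the root, and we will not need to. Only its width matters.

\begin{lemma}
\label{lem:front}
Let $w\le\pi/(2\kappa)$ and $\eta\le1/2$. There are deterministic times $t_k\ge0$ such that the orthogonal projections
$P_k=\lr{\,\cdot\,|\F_{-t_k}}-\lr{\,\cdot\,|\F_{-t_k-2w}}$
satisfy, for infinitely many $k$,
\begin{equation}
\label{eq:front}
\E\|P_kx_o^l\|^2\ge1-\eta-l^2\delta
\end{equation}
for all populations of the root and all $1\le|l|\le\pi/(2\kappa w)$. Here $x_o$ is taken at time zero.
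\end{lemma}

\begin{proof}
Let $t_k$ be the first time at which $\max_\beta u^\beta_{k,1}=\delta$. It is finite for $k=0$. Lemma~\ref{lem:amp} gives $u^\alpha_{k+1,l}(t_k+w)\ge1-\eta\ge\delta$, so it is finite for all $k$. Since $t_k\ge0$, we must have $t_k\ge t_{k-1}-w$ for infinitely many $k$. For these $k$,
\[
u^\alpha_{k,l}(t_k+2w)\ge u^\alpha_{k,l}(t_{k-1}+w)\ge1-\eta,\qquad u^\alpha_{k,l}(t_k)\le l^2\delta .
\]
By stationarity, the left side of Eq.~\eqref{eq:front} equals $u^\alpha_{k,l}(t_k+2w)-u^\alpha_{k,l}(t_k)$.
\end{proof}

\subsection{Removal of the auxiliary noise}

We return to the deterministic network. Call a unit $m$ \emph{noisy} if $x_m$ is not $\Pi_m$-measurable. Equivalently, recording its phase at regular intervals with some finite resolution produces entropy at a positive rate.

\begin{lemma}
\label{lem:noisy}
A unit with a noisy input is noisy. Under condition \eqref{eq:C}, almost surely every unit with infinitely many ancestors is noisy.
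\end{lemma}

\begin{proof}
If $m$ is not noisy, then $\dot\theta_m$ is $\Pi_m$-measurable. By (E1), $\sum_{n\to m}K_nF_n(\theta_n)$ is Pinsker-measurable for the product flow $\prod_{n\to m}X_n$. Rotations of one $\theta_n$ commute with this flow, so the Fourier component $K_nA_{n,1}x_n$ is Pinsker-measurable too. Hence no input is noisy.

Now take $\delta=1/2$ and $w=\pi/(2\kappa)$. Then $R\le3J+7\kappa$, and Eq.~\eqref{eq:C} gives $\eta\le e^{-3/4}$. By Lemma~\ref{lem:front},
\begin{equation}
\label{eq:gap}
\limsup_k\E\|P_kx_o\|^2\ge\tfrac12-e^{-3/4}>0 .
\end{equation}
Let $z_j$ be $x_o(2wj)$ rounded to the nearest $Q$th root of unity, and put $\mathcal G_j=\F_{2wj-t_k}$. In the auxiliary network, the chain rule for the mutual information $I$, stationarity and Pinsker's inequality bound the Shannon entropy from below:
\begin{equation}
H(z_1,\dots,z_r)\ge\sum_{j=1}^rI(z_1,\dots,z_r;\mathcal G_j\,|\,\mathcal G_{j-1})
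\ge r\,I(z_0;\mathcal G_0\,|\,\mathcal G_{-1})\ge\frac r2\,\|P_kz_0\|^2 .
\end{equation}
The left side involves only a fixed time window. By Eq.~\eqref{eq:loc}, it converges as $k\to\infty$ to its value in the deterministic network; the rounding boundaries have probability zero. Letting $r\to\infty$ afterwards gives
\[
\limsup_k\|P_kx_o\|\le\pi/Q+\sqrt{2h_Q},
\]
where $h_Q$ is the entropy rate of $(z_j)$ in the deterministic network. If $o$ is not noisy, all $h_Q$ vanish, and so $\|P_kx_o\|\to0$. By Eq.~\eqref{eq:gap} and dominated convergence, a unit of any population is thus noisy with probability at least some $c>0$.

Condition on the first $k$ layers of the network, excluding the frequencies at depth $k$. If $\mathcal T_k$ is not empty, the root is noisy with conditional probability at least $c$, by the first part of the proof. L\'evy's zero-one law shows that it is almost surely noisy when the tree is infinite. The same applies to every subtree.
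\end{proof}

\subsection{From entropy to diffusion}

A flow of positive entropy may still have a perfectly predictable factor. To exclude one, we use the randomness of the frequencies again.

\begin{lemma}
\label{lem:erg}
Almost surely, the time-one map of every $X_m$ is ergodic.
\end{lemma}

\begin{proof}
Let an invariant function depend only on the phases at depths $k$ and greater, which is no restriction for $k=0$. Expand it in a Fourier series in the phases at depth $k$. Rotations of these phases commute with the flow $\prod_{n\in\mathcal T_k}X_n$, so each component is invariant. The component with index $(l_n)$ is then an eigenfunction, with eigenvalue $\exp(-i\sum_nl_n\Omega_n)$, of the time-one map in which the frequencies at depth $k$ are set to zero. That map has countably many eigenvalues and does not depend on these frequencies. Almost surely, therefore, only the component with index zero can be present. By induction every invariant function is measurable at the tail of the independent phases, and so is constant.
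\end{proof}

The next lemma is a continuous-time form of the theorem of Peligrad and Wu \cite{PelWu10}. We include a proof because we need several harmonics at once.

\begin{lemma}
\label{lem:PW}
Consider a flow with ergodic time-one map and bounded observables $\chi_1,\dots,\chi_\ell$ orthogonal to $L^2(\Pi)$. Put
$S(t)=\mathrm{Re}\sum_l\int_0^te^{il\Omega s}U_s\chi_l\,ds$.
For almost every $\Omega$, the limit $v=\lim\|S(t)\|^2/t$ exists. As $L\to\infty$, the finite-dimensional distributions of $S(Lt)/\sqrt L$, conditioned on $\Pi$, converge in probability to those of a Brownian motion with variance $vt$.
\end{lemma}

\begin{proof}
Let $\mathcal H=L^2(\mathcal E_0)\ominus L^2(\mathcal E_{-1})$, with $\mathcal E_j$ from (E3). The orthogonal complement of $L^2(\Pi)$ is $\bigoplus_{j\in\mathbb Z}U_j\mathcal H$. There is thus a unitary map $\chi\mapsto\hat\chi$ onto the $\mathcal H$-valued $L^2$ functions on the circle that takes $\mathcal H$ to the constants and $U_1$ to multiplication by $e^{-i\nu}$.

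Regard $\Xi_l(\nu)=(\widehat{U_s\chi_l}(\nu))_{0\le s\le1}$ as an element of $L^2([0,1];\mathcal H)$. For almost every $\Omega$, each $l\Omega$ is a mean-square Lebesgue point of $\Xi_l$. Define
\[
\tilde\chi_l=\int_0^1e^{il\Omega s}U_s\chi_l\,ds,\qquad
M_l=\int_0^1e^{il\Omega s}\,\widehat{U_s\chi_l}(l\Omega)\,ds\in\mathcal H .
\]
Then $r^{-1}\|\sum_{j=0}^{r-1}e^{il\Omega j}U_j(\tilde\chi_l-M_l)\|^2$ is bounded by the $r$th Fej\'er mean at $l\Omega$ of $\|\Xi_l(\nu)-\Xi_l(l\Omega)\|^2$, and so tends to zero. Up to an error $o(\sqrt r)$ in $L^2$, the variable $S(r)$ is therefore the sum over $0\le j<r$ of the martingale differences
\[
\Delta_j=\mathrm{Re}\sum_le^{il\Omega j}U_jM_l .
\]
Their conditional variances have the form $\lr{\Delta_j^2|\mathcal E_{j-1}}=\sum_{|l|\le2\ell}e^{il\Omega j}U_jb_l$ with $b_l\in L^1$. Outside a countable set of $\Omega$, no $e^{-il\Omega}$ with $l\ne0$ is an eigenvalue of $U_1$. The mean ergodic theorem then shows that the Ces\`aro means of the conditional variances converge in $L^1$ to $v=\lr{b_0}$. The Lindeberg condition follows from $|\Delta_j|\le U_j\sum_l|M_l|$.

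The martingale central limit theorem \cite{HalHey80} now applies. It also applies conditionally on $\Pi$: since $\Pi\subset\mathcal E_{-1}$, the $\Delta_j$ remain martingale differences under almost every conditional law, and along subsequences both hypotheses hold almost surely.
\end{proof}

The algebra $\Pi_n$ does not depend on $\Omega_n$. Indeed, changing $\Omega_n$ composes the flow with rotations of $\theta_n$, which preserve $\Pi_n$ by (E1). Restricted to $\Pi_n$, the new flow is a factor of the product of the old flow and a circle rotation, so it has zero entropy. The reverse inclusion follows by symmetry.

The observable $\chi=x_n-\lr{x_n|\Pi_n}$ is multiplied by $e^{i\phi}$ when $\theta_n$ is rotated by $\phi$. Let $s_n^\perp$ be its spectral density for $\Omega_n=0$, which exists by (E3). Call $n$ \emph{dispersive} if $|Z_{n,1}(t)-Z_{n,1}'(t)|\to\infty$ in probability for two copies of $X_n$ that are conditionally independent given $\Pi_n$.

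Fix the ancestors of $n$ and, using Lemma~\ref{lem:erg}, a reference value of $\Omega_n$ with ergodic time-one map. Apply Lemma~\ref{lem:PW} to $\chi$, with $\Omega$ the deviation from this value. Then $v=\pi s_n^\perp(-\Omega_n)$ for almost every $\Omega_n$. The $\Pi_n$-measurable part of $Z_{n,1}$ is the same in both copies, so $\mathrm{Re}(Z_{n,1}-Z_{n,1}')=S-S'$. We conclude:
\begin{equation}
\label{eq:disp}
\text{almost surely, if } s_n^\perp(-\Omega_n)>0, \text{ then $n$ is dispersive.}
\end{equation}

We need one elementary fact. Let $\Theta$ range over real trigonometric polynomials of bounded degree whose first Fourier coefficient tends to infinity. Then, for fixed $B$ and $j$,
\begin{equation}
\label{eq:vdc}
\mathrm{Leb}\{\phi\in[0,2\pi]:|\Theta(\phi)|\le B\}\to0,\qquad\int_0^{2\pi}e^{i\Theta(\phi)+ij\phi}d\phi\to0 .
\end{equation}
The first limit follows by normalization and compactness, since a nonzero trigonometric polynomial has finitely many zeros. For the second, apply the first to $d\Theta/d\phi$. The remaining set consists of boundedly many intervals on which this derivative is large and monotone, and there van der Corput's lemma applies.

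The following step starts from the Fourier decomposition customary for group extensions, as in Ref.~\cite{Tho71}.

\begin{lemma}
\label{lem:pure}
If $m$ has a dispersive input $n$, then $\Pi_m=\bigotimes_{j\to m}\Pi_j$.
\end{lemma}

\begin{proof}
By (E1) and (E2), it suffices to show that $\Pi_m$-measurable functions do not depend on $\theta_m$. Suppose otherwise. Since $\Pi_m$ is invariant under rotations of $\theta_m$, there is a nonzero bounded $\Pi_m$-measurable function $e^{il\theta_m}b$, with $l\ne0$ and $b$ a function on $\prod_{j\to m}X_j$. Multiplying its value at time $t$ by its complex conjugate at time zero, we find that
\[
\Psi_t=e^{il\sum_jK_jY_j(t)}\;\bar b\;U_tb
\]
is measurable with respect to $\bigotimes_j\Pi_j$. Take two copies of $\prod_jX_j$, conditionally independent given this algebra. Then $\Psi_t=\Psi_t'$. With $\zeta=b\,\overline{b'}$, this gives
\begin{equation}
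\label{eq:join}
\lr{|b|^2\,U_t|b|^2}=\big\langle e^{il\sum_jK_j[Y_j(t)-Y_j'(t)]}\;\bar\zeta\;U_t\zeta\big\rangle .
\end{equation}
The left side has a positive Ces\`aro limit. We show that the right side tends to zero.

The joint law of the copies is invariant under the flow and under the simultaneous rotation of $\theta_n$ and $\theta_n'$ by $\phi$. Replace $\zeta$ by a Fej\'er mean with respect to this rotation. The resulting error is small uniformly in $t$, and $\bar\zeta\,U_t\zeta$ becomes a bounded trigonometric polynomial of fixed degree in $\phi$. The exponent in Eq.~\eqref{eq:join} is $i$ times a real trigonometric polynomial in $\phi$ with first coefficient $lK_nA_{n,1}[Z_{n,1}(t)-Z'_{n,1}(t)]$. This coefficient diverges in probability. By Eq.~\eqref{eq:vdc}, the average over $\phi$ tends to zero in probability, and bounded convergence gives the contradiction.
\end{proof}

\subsection{Absence of spectral gaps}

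Statement \eqref{eq:disp} is of no use if $-\Omega_n$ falls where the spectral density vanishes. The next lemma excludes this, and it is the only reason for requiring weights without atoms. Its last step is a classical argument of gap and density theory \cite{Lev40}.

\begin{lemma}
\label{lem:nogap}
Let $n$ be dispersive, with $\|Y_n(t)\|^2=O(t)$. Define $\sigma_{n,K}$ by $\lr{e^{iKY_n(t)}}=\int e^{i\nu t}\sigma_{n,K}(d\nu)$. For all but countably many $K$, the support of $\sigma_{n,K}$ is $\R$.
\end{lemma}

\begin{proof}
Write $Y=Y_n$. We first record two properties of this process. By conditional independence and Jensen's inequality,
\[
\mathrm{Prob}(|Z_{n,1}|\le B)^2\le\mathrm{Prob}(|Z_{n,1}-Z'_{n,1}|\le2B)\to0 .
\]
Rotating $\theta_n$ and using Eq.~\eqref{eq:vdc}, we see that $|Y(t)|\to\infty$ in probability as $|t|\to\infty$. On the other hand, almost surely $|Y(t)|=O(|t|^{3/4})$ for large $|t|$. This follows from Chebyshev's inequality and the Borel--Cantelli lemma at the times $\pm j^4$, because $\dot Y$ is bounded.

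Suppose the lemma fails. Then a single open interval, of length $3a$ say, is a null set of $\sigma_{n,K}$ for infinitely many $K$ in a bounded range. Choose $\psi\ne0$ with $|\psi(t)|\le Ce^{-|t|^{4/5}}$ such that $\hat\psi(\nu)=\int\psi(t)e^{i\nu t}dt$ is supported in the middle third of this interval. A Gevrey bump function $\hat\psi$ will do. The integral
\begin{equation}
\label{eq:entire}
\int\psi(t)\,e^{i\nu t}\,e^{iKY(t)}\,dt
\end{equation}
has squared norm $\int|\hat\psi(\nu+\nu')|^2\sigma_{n,K}(d\nu')$. Almost surely it therefore vanishes for all $|\nu|<a$ and for a bounded sequence of distinct $K$. By the growth bound it is an entire function of $K$, so it vanishes for all $K$. Hence the image under $Y$ of the measure $\psi(t)e^{i\nu t}dt$ is zero whenever $|\nu|<a$.

Because $\theta_n(t)$ is uniform, almost surely $\dot Y(t)\ne0$ for almost every $t$. For a level $c$, consider
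\[
\lambda_c=\sum_{t:\,Y(t)=c}\frac{\psi(t)}{|\dot Y(t)|}\,\delta_t .
\]
By the area formula, $\int\tv{\lambda_c}\,dc=\int|\psi|\,dt\in(0,\infty)$, and the image measure above has density $\int e^{i\nu t}\lambda_c(dt)$ at $c$. Using rational $\nu$ and continuity, we conclude that for almost every $c$ the Fourier transform of $\lambda_c$ vanishes on $(-a,a)$.

Let $n_c(s)$ count the solutions of $Y(t)=c$ in $[-s,s]$, and put $N_c(r)=\int_1^rn_c(s)\,ds/s$. The area formula also gives
\[
\int_{-B}^B\lr{n_c(s)}\,dc\le\|f_n\|_\infty\int_{-s}^s\mathrm{Prob}(|Y(t)|\le B)\,dt=o(s).
\]
By Fatou's lemma, $\liminf_{r\to\infty}N_c(r)/r=0$ for almost every trajectory and level.

Fix such a trajectory and such a level $c\ne0$ with $\lambda_c\ne0$. The function $\mathcal C(z)=\int\lambda_c(dt)/(t-z)$ is meromorphic and not identically zero. Its poles are simple and lie in the level set. For $\mathrm{Im}\,z>0$ we have $(t-z)^{-1}=i\int_0^\infty e^{-i\nu(t-z)}d\nu$, and there is a similar formula in the lower half-plane. The vanishing of the Fourier transform thus implies
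\[
|\mathcal C(z)|\le\tv{\lambda_c}\,e^{-a|\mathrm{Im}\,z|}/|\mathrm{Im}\,z| .
\]
The mean of $\log|\mathcal C|$ over the circle $|z|=r$ is therefore at most $-2ar/\pi+O(1)$. By Jensen's formula it is at least $-N_c(r)-O(1)$. This contradicts $\liminf N_c(r)/r=0$.
\end{proof}

\subsection{The Kolmogorov property and Brownian phases}

We can now assemble the main result.

\begin{theorem}
\label{thm:K}
Assume (A1)--(A4) and condition \eqref{eq:C}. In almost every network:
\begin{enumerate}
\item[(a)] Every unit with infinitely many ancestors is noisy, and its power spectrum has a nonzero absolutely continuous part.
\end{enumerate}
If, in addition, the in-degrees are fixed and the laws of the $K^\ab$ have no atoms, then in almost every network:
\begin{enumerate}
\item[(b)] The flow \eqref{eq:model}, with the uniform measure, has the Kolmogorov property.
\item[(c)] The power spectrum of every unit is purely absolutely continuous, with almost everywhere positive density.
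\item[(d)] Every unit has $0<D_m<\infty$. As $L\to\infty$, the finite-dimensional distributions of
\begin{equation}
\label{eq:BM}
\frac{\theta_m(Lt)-\theta_m(0)-\omega_mLt}{\sqrt{2D_mL}},\qquad t\ge0,
\end{equation}
converge to those of standard Brownian motion.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:noisy} and (E3). For the other parts, note that $g_*\le d_\ab\kappa^2$ and $q_*(R)\le1/(2R)$. Condition \eqref{eq:C} thus forces $d_\ab\ge21$. So every unit has at least two inputs and is almost surely noisy. In particular $s_n^\perp$ does not vanish identically. By Eq.~\eqref{eq:disp} and the positivity of $q_\alpha$, a unit of any population is dispersive with positive probability.

We claim that, almost surely, a unit $m$ with a dispersive input $n$ is itself dispersive. The measure $\rho_{m,1}$ is a translate of the convolution of the $\sigma_{j,K_j}$ over all inputs $j$. The weight $K_n$ has no atoms and is independent of $X_n$. By Eq.~\eqref{eq:D} and Lemma~\ref{lem:nogap}, $\sigma=\sigma_{n,K_n}$ therefore has full support.

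Let $j\ne n$ be another input. Delete all inputs of $m$ except $j$, and apply the first statement of Lemma~\ref{lem:noisy} and (E3) to the remaining network. This shows that $\sigma_{j,K_j}$ has a nonzero absolutely continuous part, with density $s$ say. If $E\subset\R$ has finite positive measure, then $\nu\mapsto\int_Es(\nu'-\nu)\,d\nu'$ is continuous, nonnegative and not identically zero. Its integral against $\sigma$ is thus positive. Hence $\sigma*s>0$ almost everywhere, and convolution with the remaining factors gives $s_{m,1}>0$ almost everywhere.

By Lemma~\ref{lem:pure}, $x_m$ is orthogonal to $L^2(\Pi_m)$. So $\rho_{m,1}$ is absolutely continuous and $s_m^\perp=s_{m,1}$. Since $\Omega_m$ is independent of $s_{m,1}$, Eq.~\eqref{eq:disp} proves the claim.

The zero-one argument at the end of the proof of Lemma~\ref{lem:noisy} now shows that almost surely all units are dispersive. The proof of the claim then gives (c). Iterating Lemma~\ref{lem:pure}, we find $\Pi_o=\bigotimes_{n\in\mathcal T_k}\Pi_n$ for every $k$. Thus $\Pi_o$ lies in the tail of the independent initial phases and is trivial, which is (b).

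Finally, (c) and Eq.~\eqref{eq:D} give $D_m>0$. All $\Pi_n$ are trivial, so Lemma~\ref{lem:PW} applies to $Y_n$, with $\chi_l=2A_{n,l}x_n^l$ and a reference frequency as before. Summing over the independent inputs proves (d).
\end{proof}

The only randomness in Eq.~\eqref{eq:BM} is that of the initial phases. The statement also has a consequence for finite recurrent networks of $N$ units, with fixed in-degrees, uniformly chosen inputs and population sizes proportional to $N$. For small $c$, the neighborhood of depth $k=\lfloor c\log N\rfloor$ of a given unit can be coupled to agree with the tree with probability tending to one. The bound \eqref{eq:loc} then vanishes for times $o(\log N)$. Under the hypotheses of (d), the Brownian limit therefore holds in such networks on all time scales with $L\to\infty$ and $L=o(\log N)$.

\section{Application to excitatory and inhibitory units in the balanced state}
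\label{sec:EI}

\subsection{Consequences of the balance condition}

Consider a sequence of models with the same $F_\ab$ and $q_\alpha$. We call it \emph{balanced} if $\kappa\to0$, if each $g_\ab$ has a limit $\bar g_\ab\in(0,\infty)$, and if in each population the static input $\mu_m$ converges in law with bounded second moment. The in-degrees then diverge while $J$ stays bounded. Hence condition \eqref{eq:C} holds for all but finitely many members of the sequence. The limiting law of $\omega_m$ has a bounded, continuous, positive density $\bar q_\alpha$, whose characteristic function we denote by $\Phi_\alpha$.

The main example is the sparse limit of the E-I network of Ref.~\cite{RanLin22b}, with Gaussian intrinsic frequencies of positive variance. There $d_\ab=d_\beta=pN_\beta$, the ratio $d_E/d_I$ is fixed, $A_0^\ab=1$, and
\begin{equation}
K^\ab=\frac{J_\ab}{\sqrt{d_\beta}},\qquad J_{\alpha E}>0,\qquad J_{\alpha I}=-J_{\alpha E}\sqrt{d_E/d_I}.
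\end{equation}
The static input has mean zero and bounded variance, and $\bar g_\ab=J_\ab^2$. Theorem~\ref{thm:K}(a) applies for all large $d_E$. Parts (b)--(d) apply if the in-degrees are fixed and each weight is multiplied by an independent factor, uniform on an arbitrarily short interval centered at one.

The Gaussian theory of Ref.~\cite{RanLin22b} consists of the equations
\begin{equation}
\label{eq:RL}
\ddot\Lambda_\alpha(\tau)=\sum_\beta\bar g_\ab\sum_{l\ne0}|A_l^\ab|^2\,\Phi_\beta(l\tau)\,e^{-l^2\Lambda_\beta(\tau)},\qquad\Lambda_\alpha(0)=\dot\Lambda_\alpha(0)=0 .
\end{equation}
It predicts the correlation function $e^{i\omega_m\tau-\Lambda_\alpha(\tau)}$ for the pointer, and $\ddot\Lambda_\alpha(\tau)$ for the network noise $\xi_m=\sum_{n\to m}K_nf_n(\theta_n)$.

\subsection{Comparison to the Gaussian theory}

Unspecified limits are now taken along a balanced sequence, and $m$ is a unit of population $\alpha$. Put $c_{m,l}(t)=\lr{e^{il[y_m(t)-\mu_mt]}}$. This is the Fourier transform of a translate $\tilde\rho_{m,l}$ of $\rho_{m,l}$. For bounded continuous $\varphi$,
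\begin{equation}
\label{eq:LLN}
\sum_{n\to m,\ n\text{ in }\beta}K_n^2\,\varphi(\omega_n)\ \longrightarrow\ \bar g_\ab\int\varphi(\omega)\,\bar q_\beta(\omega)\,d\omega
\end{equation}
in mean square, because the mean converges and the variance is $O(\kappa^2)$. We begin with the usual central limit argument at a fixed lag.

\begin{lemma}
\label{lem:fixed}
Equation~\eqref{eq:RL} has a global solution, and $\E|c_{m,l}(t)-e^{-l^2\Lambda_\alpha(t)}|\to0$ for all $t$ and $l$.
\end{lemma}

\begin{proof}
Let $\Lambda_\alpha$ solve the globally Lipschitz equation obtained by putting $\max(\Lambda_\beta,0)$ in the exponent of Eq.~\eqref{eq:RL}. Define $\tilde\Lambda_m(t)=\frac12\sum_nK_n^2\|Y_n(t)\|^2$. The variables $K_nY_n(t)$ are independent, centered and bounded by $\kappa|t|$. Taylor's formula therefore gives $\E|c_{m,l}(t)-e^{-l^2\tilde\Lambda_m(t)}|=O(\kappa)$, locally uniformly in $t$. We also have the identity
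\[
\tilde\Lambda_m(t)=\int_0^t(t-s)\sum_{n\to m}K_n^2\sum_{l\ne0}|A_{n,l}|^2e^{il\omega_ns}c_{n,l}(s)\,ds .
\]
The function $\epsilon(t)=\limsup\max_\alpha\E|\tilde\Lambda_m(t)-\Lambda_\alpha(t)|$ is even and locally bounded. By the identity and Eq.~\eqref{eq:LLN}, it satisfies $\epsilon(t)\le C\int_0^t(t-s)\epsilon(s)\,ds$ for $t\ge0$, and so it vanishes. In particular $\Lambda_\alpha\ge0$, so $\Lambda_\alpha$ solves Eq.~\eqref{eq:RL} itself.
\end{proof}

A comb of sharp lines could satisfy Lemma~\ref{lem:fixed}. The sharp front excludes such fine structure. Let $V_w$ be the de la Vall\'ee Poussin kernel whose Fourier transform equals one on $[-2w,2w]$; it has $\int|V_w|\le3$.

\begin{lemma}
\label{lem:smooth}
Under the hypotheses of Lemma~\ref{lem:front}, the deterministic network satisfies
\[
\E\tv{\rho_{m,l}-\rho_{m,l}*V_w}\le8\sqrt{\eta+l^2\delta}\qquad\text{for }1\le|l|\le\pi/(2\kappa w).
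\]
\end{lemma}

\begin{proof}
In the auxiliary network, let $\rho$ and $\rho'$ be the spectral measures of $x_o^l$ and $P_kx_o^l$. Time translates of $P_kx_o^l$ by at least $2w$ are orthogonal to it, so $\rho'=\rho'*V_w$. The Cauchy--Schwarz inequality gives $\tv{\rho-\rho'}\le2\|x_o^l-P_kx_o^l\|$. Hence
\[
\tv{\rho-\rho*V_w}\le8\,\big(1-\|P_kx_o^l\|^2\big)^{1/2}.
\]
By Eq.~\eqref{eq:loc}, $\rho$ converges weakly to a translate of $\rho_{o,l}$ as $k\to\infty$. We pass to the limit along the depths for which Eq.~\eqref{eq:front} holds, using the lower semicontinuity of the total variation and Fatou's lemma.
\end{proof}

\begin{theorem}
\label{thm:G}
Consider a balanced sequence of models satisfying (A1)--(A4), with fixed or Poisson in-degrees; the weights may have atoms. For a unit $m$ of population $\alpha$, the following hold in probability over the network.
\begin{enumerate}
\item[(a)] The spectral measures of $x_m$ and $\xi_m$ differ from those predicted by Eq.~\eqref{eq:RL} by amounts that tend to zero in total variation. In particular,
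\[
\sup_{\tau\in\R}\big|\lr{\bar x_m(0)x_m(\tau)}-e^{i\omega_m\tau-\Lambda_\alpha(\tau)}\big|\to0,\qquad
\sup_{\tau\in\R}\big|\lr{\xi_m(0)\xi_m(\tau)}-\ddot\Lambda_\alpha(\tau)\big|\to0 .
\]
\item[(b)] The diffusion constant converges: $D_m\to D_\alpha:=\lim_{\tau\to\infty}\Lambda_\alpha(\tau)/\tau\in(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $l\ne0$. By Lemma~\ref{lem:fixed}, $e^{-l^2\Lambda_\alpha}$ is the Fourier transform of a probability measure $\gamma_{\alpha,l}$, and $\tilde\rho_{m,l}\to\gamma_{\alpha,l}$ weakly, in probability. Given $\delta$, choose $w$ so large that $\eta\le\delta$ along the sequence. This is possible because $R$ in Eq.~\eqref{eq:eta} decreases with $w$. Since $\kappa\to0$, Lemma~\ref{lem:smooth} eventually gives
\[
\E\tv{\tilde\rho_{m,l}-\tilde\rho_{m,l}*V_w}\le8\sqrt{(1+l^2)\delta}.
\]
By lower semicontinuity, $\gamma_{\alpha,l}$ obeys the same bound. Convolution with a fixed integrable function turns weak convergence into convergence in total variation. Letting $\delta\to0$, we obtain
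\begin{equation}
\label{eq:TV}
\E\tv{\tilde\rho_{m,l}-\gamma_{\alpha,l}}\to0 .
\end{equation}
We also see that $\gamma_{\alpha,l}$ has a density, which we denote by the same symbol. The case $l=1$ is the statement for $x_m$.

The spectral measure of $\xi_m$ is $\sum_nK_n^2\sum_{l\neq0}|A_{n,l}|^2\tilde\rho_{n,l}(\,\cdot-l\omega_n)$. By Eq.~\eqref{eq:TV} we may replace $\tilde\rho_{n,l}$ by $\gamma_{\beta,l}$. Equation~\eqref{eq:LLN} and the same remark on convolutions then give convergence in total variation to the density
\[
S_\alpha(\nu)=\sum_\beta\bar g_\ab\sum_{l\ne0}|A_l^\ab|^2\int\gamma_{\beta,l}(\nu-l\omega)\,\bar q_\beta(\omega)\,d\omega,
\]
whose Fourier transform is $\ddot\Lambda_\alpha$. This proves (a).

The density $S_\alpha$ is bounded, continuous and positive. Therefore
\[
\frac{\Lambda_\alpha(\tau)}{\tau}=\int\frac{1-\cos\nu\tau}{\tau\nu^2}\,S_\alpha(\nu)\,d\nu\ \longrightarrow\ \pi S_\alpha(0)>0\qquad(\tau\to\infty).
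\]
The frequency $\Omega_n$ is independent of the ancestors of $n$ and of their weights, so
\[
\E\big|s_{n,l}(-l\Omega_n)-\gamma_{\beta,l}(-l\omega_n)\big|\le\|q_\beta\|_\infty\,\E\tv{\tilde\rho_{n,l}-\gamma_{\beta,l}}\to0 .
\]
We make this replacement in Eq.~\eqref{eq:D}. By the same estimate, we may approximate $\gamma_{\beta,l}$ in $L^1$ by a bounded continuous function. Equation~\eqref{eq:LLN} then yields $D_m\to\pi S_\alpha(0)$.
\end{proof}

Part (b) says that the limits of long time and of large in-degree commute. For the E-I network with coupling functions that depend only on the presynaptic population, Ref.~\cite{RanLin22b} observes that $\Lambda_E/J_{EE}^2=\Lambda_I/J_{IE}^2$. The ratio of the exact diffusion constants of an excitatory and an inhibitory unit thus tends to $J_{EE}^2/J_{IE}^2$.

\section{Summary \& outlook}
\label{sec:out}

We have shown that an infinite network of rotators with random frequencies can generate noise on all time scales although each unit has finitely many inputs. Condition \eqref{eq:C} gives positive entropy. With fixed in-degrees and weights without atoms, it gives the Kolmogorov property and Brownian phases. For balanced networks of growing in-degree, the Gaussian theory describes the spectra at every resolution and gives the correct diffusion constants. These results concern observations of finite precision, so they do not conflict with the finding that some smooth mean-field processes can be predicted from their exact past \cite{YadSha26}.

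Condition \eqref{eq:C} is only sufficient, and it requires many inputs. We do not know whether weakly coupled networks, or those with few inputs per unit, have a quasiperiodic phase, or whether rare resonant regions always destroy it.

Two further restrictions come from the proofs. For weights with atoms, or for Poisson in-degrees, we obtain Theorem~\ref{thm:K}(a) and Theorem~\ref{thm:G} but not the Kolmogorov property. In the Poisson case that property must fail, because units without inputs rotate rigidly. We also need a continuous distribution of intrinsic frequencies. The simulations of Ref.~\cite{RanLin22b}, which use identical intrinsic frequencies within a population and a connection probability of order one, are therefore not covered.

Finally, our arguments give no rate of mixing, and they reach finite networks only for times $o(\log N)$. What happens once signals have traveled around the loops of a finite sparse network remains open.

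\end{document}
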